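# One Query Can Cost a Whole Histogram: Lower Bounds for Private Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Geumlek, Song and Chaudhuri showed that a Beta posterior sample answers a statistical query under Rényi Differential Privacy (RDP). We ask whether every query of low sensitivity can be answered accurately by sampling from some posterior. The answer is no, even if the prior, the likelihood and the post-processing are designed for the query. Consider $n$ records from a domain of size $d$, and let $\sigma=\sqrt{\lambda/\epsilon}$ with $\lambda\epsilon\le1$. Adding noise answers any sensitivity-one query under $(\lambda,\epsilon)$-RDP with error $O(\sigma)$. We prove that the optimal worst-case error of posterior sampling is $\Theta(\min\{n,d\sigma\})$, which is what one gets by releasing the entire noisy histogram. The hard query is a maximum of counts. We prove a corresponding lower bound for $(\epsilon,\delta)$-private protocols that choose many posteriors adaptively.

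## 1 Introduction

Any analysis of personal data must limit what it reveals about each person. Differential Privacy (DP) [6] and its relaxation, Rényi Differential Privacy [18], make this requirement precise. Both require randomness, which is usually supplied by adding noise.

Bayesian inference has randomness of its own, and a single draw from a posterior is often private. Geumlek, Song and Chaudhuri [8] showed how to reach any RDP level in bounded exponential families by weakening the likelihood or strengthening the prior. In their Section 3.4 they put this to a further use. They release the average of a predicate by feeding its values to a Beta-Bernoulli model, which serves only as a device for answering the query.

It is natural to ask how far this device goes when the model can be chosen freely. There is reason for optimism. The Gaussian mechanism for sums is a posterior sampler, and so is the exponential mechanism for any score that adds over records. With unrestricted scores, the exponential mechanism captures all of pure DP [16].

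We show that posterior sampling nevertheless fails at the most basic task in privacy, the release of one number of sensitivity one. For some such queries, no model improves by more than a constant factor on releasing a noisy histogram of the whole data set. We treat two settings: a single RDP sample, where our bounds match up to constants, and an adaptive sequence of samples under approximate DP. All proofs are in the appendix.

## 2 Background

### 2.1 Privacy Model

A data set $\mathbf X$ is a multiset of $n$ records from a finite domain $\mathcal X$. Two data sets are *neighboring* if one is obtained from the other by replacing a record.

**Definition 1 (DP).** A mechanism with output laws $P_{\mathbf X}$ is $(\epsilon,\delta)$-DP if $P_{\mathbf X}(E)\le e^\epsilon P_{\mathbf X'}(E)+\delta$ for all events $E$ and all neighboring $\mathbf X,\mathbf X'$.

**Definition 2 (RDP [18]).** Let $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int p^\lambda q^{1-\lambda}$, with $D_1$ the KL divergence. A mechanism is $(\lambda,\epsilon)$-RDP if $D_\lambda(P_{\mathbf X}\|P_{\mathbf X'})\le\epsilon$ for all neighboring $\mathbf X,\mathbf X'$.

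The divergence $D_\lambda$ is nondecreasing in $\lambda$. A mechanism is $\rho$-zCDP if it is $(\lambda,\rho\lambda)$-RDP for every $\lambda\ge1$. We use three facts from [3]:

- $(\epsilon,0)$-DP implies $(\epsilon^2/2)$-zCDP.
- zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

### 2.2 Posterior Sampling

**Definition 3.** A *posterior sampler* consists of a $\sigma$-finite measure $\pi$ on a space $\Theta$ and a measurable function $\ell:\Theta\times\mathcal X\to\mathbb R$. It releases one draw $\theta$ from the law $P_{\mathbf X}$ with $\pi$-density

$$p_{\mathbf X}(\theta)=\exp\Big(\sum_{z\in\mathbf X}\ell(\theta,z)-C(\mathbf X)\Big).$$

The log-partition function $C(\mathbf X)$ is assumed finite for all data sets of size $n$.

The triple $(\Theta,\pi,\ell)$ may depend on $n$, the query and the privacy parameters. We assume no convexity, boundedness or finite dimension. The definition covers the direct, diffused and concentrated mechanisms of [8]. It also covers any finite number of independent draws from models fixed in advance, since together they form one draw from a product model.

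Every such sampler is an exact Bayesian posterior. Put $A(\theta)=\log\sum_z e^{\ell(\theta,z)}$, and take the likelihood $e^{\ell(\theta,z)-A(\theta)}$ with the proper prior proportional to $e^{nA(\theta)}\pi(d\theta)$.

As in [8], privacy is required of $\theta$ itself. This is essential. If only the final answer had to be private, a sharply peaked posterior could recover the data, and any mechanism could then be run on it.

### 2.3 Related Work

Conditions under which a posterior sample is private were given in [5, 21, 17] for pure and approximate DP, and in [8] for RDP. Zhou and Liu [23] recently unified and sharpened many of these bounds. Gopi, Lee and Liu [10] showed that regularized posterior sampling attains optimal rates for private convex optimization. On the negative side, Foulds et al. [7] showed that tempering the posterior of a given model loses statistical efficiency. These works analyze particular models or classes of models, whereas our lower bounds hold for all models at once.

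Packing arguments [11, 2, 3] and fingerprinting arguments [20] give lower bounds against all private mechanisms. They cannot by themselves give our results, because our queries are easy for the Laplace and Gaussian mechanisms. Our results are closer in kind to separations between local and central privacy [13, 12].

Several ingredients of our proofs are borrowed. Beimel, Nissim and Stemmer [2] replace a pure DP algorithm by a list of its outputs. Chatterjee and Diaconis [4] show that importance sampling needs about $e^{D_1}$ draws when the log-density ratio is concentrated. Alon, Frankl and Rödl [1] count sign patterns to show that random functions are hard. We also use the forward-backward martingale decomposition of Lyons and Zheng [14], and a simple form of the max-information argument of Rogers et al. [19].

## 3 Answering Queries with an RDP Posterior Sample

In this section $d=|\mathcal X|$, $\lambda\ge1$, $0<\epsilon\le1/\lambda$ and $\sigma=\sqrt{\lambda/\epsilon}$.

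### 3.1 Background: Low-Sensitivity Queries

**Definition 4.** A query $q$ has *sensitivity one* if $|q(\mathbf X)-q(\mathbf X')|\le1$ for all neighboring data sets. A mechanism *achieves error $E$* on $q$ if some randomized function of its output is within $E$ of $q(\mathbf X)$ with probability at least $2/3$, for every $\mathbf X$.

A *max-count query* has the form $q(\mathbf X)=\max_{S\in\mathcal S}\#\{z\in\mathbf X:z\in S\}$, where $\mathcal S$ is a family of subsets of $\mathcal X$. It has sensitivity one. Adding Gaussian noise of variance $\sigma^2/2$ to any sensitivity-one query is $(\lambda,\epsilon)$-RDP and achieves error $O(\sigma)$.

In [8], the log-partition function is used to bound privacy loss. We need the reverse implication.

**Observation 5.** *Let $\mathbf X_{10},\mathbf X_{01},\mathbf X_{11}$ arise from $\mathbf X_{00}$ by making the first, the second, or both of two replacements at different positions. For a $(\lambda,\epsilon)$-RDP posterior sampler,*

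$$|C(\mathbf X_{00})-C(\mathbf X_{10})-C(\mathbf X_{01})+C(\mathbf X_{11})|\le\min\{2,\,16/\sigma^2\}.$$

We call an alternating sum of this form a *mixed difference*.

### 3.2 Mechanisms and Error Guarantees

We start with a sampler that ignores the query. It is the usual Gaussian histogram, written as a posterior.

> **Algorithm 1: Histogram Posterior**
> 1. Sample $\theta\in\mathbb R^{\mathcal X}$ using $\pi=\mathcal N(0,\sigma^{-2}I)$ and $\ell(\theta,z)=\theta_z$.
> 2. Evaluate $q$ on a data set whose histogram is closest to $\sigma^2\theta$ in $\ell_1$.

**Theorem 6.** *Algorithm 1 is $(\lambda,\epsilon)$-RDP and achieves error $3d\sigma$ on every sensitivity-one query.*

Error $n$ can be achieved without looking at the data. Our main result says that the better of these two methods is optimal.

**Theorem 7.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n,d\ge n_0$, there is a max-count query $q_{n,d}$ with the following property. For all $\lambda\ge1$ and $0<\epsilon\le1/\lambda$, no $(\lambda,\epsilon)$-RDP posterior sampler achieves error*

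$$c\min\{n,\;d\sqrt{\lambda/\epsilon}\}$$

*on $q_{n,d}$.*

The worst-case error of posterior sampling over sensitivity-one queries is therefore $\Theta(\min\{n,d\sigma\})$. Once $n\ge d\sigma$, this is a factor of order $d$ worse than adding noise. The theorem includes $\lambda=1$, the weakest RDP guarantee. For $\epsilon\le1$ and $\lambda>1/\epsilon$, monotonicity in $\lambda$ gives the lower bound $c\min\{n,d/\epsilon\}$.

Here is an outline of the proof. The hard data sets encode the words of a random code of length $b\asymp\min\{n,d\}$ over a large constant alphabet. The query reveals a random label attached to each codeword, so a sampler with a short enough description cannot answer it. Importance sampling gives such a description wherever the posterior is within divergence $O(b)$ of a reference law.

The difficulty is that RDP permits divergences of order $b^2$, and a sampler tailored to the code might have them exactly at the codewords. To exclude this, we walk from a typical word to a codeword one coordinate at a time. The product form of the posterior keeps the log-density ratio concentrated and limits each of its steps to $O(b)$. The short description would therefore detect the growth before losing accuracy. It rarely detects growth on the way to a uniformly random word, and it is too short to distinguish codewords from uniformly random words.

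### 3.3 Extension: Releasing the Largest of $m$ Counts

Suppose each record is a vector in $\{0,1\}^m$, and we want the largest column sum. Privately identifying a nearly largest *column* takes order $\log m$ records [16, 20]. Releasing its *value* by adding noise has no dependence on $m$. For posterior sampling this distinction disappears.

> **Algorithm 2: Posterior for the Largest Count** (parameters $a>0$ and $\alpha\in(0,1)$)
> 1. Let $N=\lceil4/\alpha\rceil$, and let $\pi$ be uniform on pairs $(j,t)\in[m]\times\{0,1/N,\dots,1\}$.
> 2. Sample $(j,t)$ using $\ell((j,t),z)=a\big((1+t)z_j-t^2/2\big)$.
> 3. Answer $nt$.

**Corollary 8.** *Fix $\alpha\in(0,c)$ and let $m\ge2^{n_0}$. The least $n\ge n_0$ for which a $(\lambda,\epsilon)$-RDP posterior sampler achieves error $\alpha n$ on the largest column sum is $\Theta_\alpha(\sigma\log m)$. Algorithm 2 with $a=1/(3\sigma)$ attains this order.*

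## 4 Answering Queries with Adaptive Posterior Sampling

One might hope to escape Theorem 7 by using early samples to choose later models. In this section we show that the obstruction persists.

### 4.1 Background: Sampling Protocols

**Definition 9.** An *$R$-round protocol* draws $\theta_1,\dots,\theta_R$ in turn. In round $t$ it runs a posterior sampler chosen measurably from the *history* $h=(\theta_1,\dots,\theta_{t-1})$. The protocol is *$(\epsilon,\delta)$-private* if the transcript $(\theta_1,\dots,\theta_R)$ is $(\epsilon,\delta)$-DP, and the sampler chosen after each history is also $(\epsilon,\delta)$-DP.

Both conditions hold when the guarantee comes from a standard composition theorem for DP or RDP. Examples include full-batch gradient descent with Gaussian noise, and any adaptive combination of Gaussian mechanisms for sums with exponential mechanisms for additive scores. A round with $\ell=0$ supplies public randomness.

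### 4.2 Error Guarantees

**Theorem 10.** *The constant $c$ can be chosen so that the following also holds. Let $n,d\ge n_0$, $0<\epsilon\le1$, $R\le e^{c\min\{n,d\}}$ and $\delta\le c/(Rdn)$. No $(\epsilon,\delta)$-private $R$-round protocol achieves error $c\min\{n,d/\epsilon\}$ on $q_{n,d}$.*

A small constant relative error thus requires $n=\Omega(d/\epsilon)$, while the Laplace mechanism needs $O(1/\epsilon)$. This order is tight. The query involves at most $2^d$ counts, so Algorithm 2 with $a=\epsilon/4$ succeeds with $O(d/\epsilon)$ records in one round.

**Corollary 11.** *Suppose round $t$ is $\rho_t$-zCDP after every history, with $\sum_t\rho_t\le\rho$. Let $n,d,R$ be as in Theorem 10, and let $\rho\log(Rdn)$ be at most a sufficiently small absolute constant. Then any error achieved on $q_{n,d}$ is*

$$\Omega\Big(\min\Big\{n,\;\frac d{\sqrt{\rho\log(Rdn)}}\Big\}\Big).$$

Algorithm 1 with $\sigma=\rho^{-1/2}$ is $\rho$-zCDP and achieves error $O(d/\sqrt\rho)$. In this range, adaptivity gains at most a factor of order $\sqrt{\log(Rdn)}$.

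## 5 Conclusion

Posterior sampling answers linear queries well and is optimal for convex optimization, but it cannot replace noise addition in general. For some maxima of counts, one private number costs as much as the whole histogram.

The lower bounds concern worst-case data sets. Their constants are very poor, so the results are asymptotic. The query $q_{n,d}$ is obtained by a random construction, although the query in Corollary 8 is explicit. We leave open the logarithmic gap in Corollary 11, and the exact error of adaptive protocols that are RDP at only one fixed order.

## References

1. N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
2. A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. arXiv:1402.2224.
3. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
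4. S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.
5. C. Dimitrakakis, B. Nelson, A. Mitrokotsa, B. Rubinstein. Robust and private Bayesian inference. ALT, 2014.
6. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
7. J. Foulds, J. Geumlek, M. Welling, K. Chaudhuri. On the theory and practice of privacy-preserving Bayesian data analysis. UAI, 2016.
8. J. Geumlek, S. Song, K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. arXiv:1710.00892.
9. P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
10. S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
11. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
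12. M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.
13. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS, 2008.
14. T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.
15. P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. Ann. Probab., 1990.
16. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
17. K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. NIPS, 2016.
18. I. Mironov. Rényi differential privacy. CSF, 2017.
19. R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.
20. T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
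21. Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
22. H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
23. R. Zhou, F. Liu. On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573.

## A Appendix

Besides the inequalities of Hoeffding, Lévy and Doob, we use two published results.

- **DKW inequality [15].** The empirical distribution function of $J$ i.i.d. real variables is uniformly within $\xi$ of the true one, except with probability at most $2e^{-2J\xi^2}$.
- **Warren's bound [22, 9].** If $N\ge v$, then $N$ real polynomials of degree at most $k$ in $v$ variables take at most $(8ekN/v)^v$ sign patterns in $\{-,0,+\}^N$.

### A.1 A Code Whose Labels Cannot Be Predicted

Both lower bounds rest on Proposition 13 below. For an integer $b\ge64$, put

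$$B=\lceil\exp(10^6)\rceil,\qquad M=B^{16},\qquad u=10^4b,\qquad J=\lceil e^{20u}\log M\rceil .$$

Let $U$ be the uniform law on the set of *words* $\Omega=[M]^b$. Two words are *adjacent* if they differ in at most one coordinate. The *path from $x'$ to $x$* is the sequence

$$x^{(k)}=(x_1,\dots,x_k,x'_{k+1},\dots,x'_b),\qquad k=0,\dots,b.$$

A *product function* on $\Omega$ has the form $\psi(x)=\prod_i a_i(x_i)$ with all $a_i>0$.

An *encoding* maps a word $x$ to a data set made of $g$ copies of each record $(i,x_i)$, together with further records that do not depend on $x$. Run an $R$-round protocol on the encoding of $x$, and let $P^h_x$ be the law of the next sample after history $h$.

For each $h$, choose a *reference law* $Q^h$ that is a mixture of the laws $P^h_x$, $x\in\Omega$. By Definition 3,

$$r^h_x(\theta):=\frac{dP^h_x}{dQ^h}(\theta)=\frac{\psi^h_\theta(x)}{Z^h(x)},\tag{1}$$

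where each $\psi^h_\theta$ is a product function and $Z^h(x)>0$ does not depend on $\theta$. For a transcript $\tau$ with histories $h_1,\dots,h_R$, put $\varphi_x(\tau)=\prod_t r^{h_t}_x(\theta_t)$. This is the density of the transcript with respect to the law $\bar Q$ generated by the kernels $Q^h$.

**Definition 12.** Let $R\le e^b$ and $\gamma=1/(100R)$. The encoded protocol is *regular* if there are reference laws and functions $\Phi^h:\Omega\to\mathbb R$, measurable in $h$, that satisfy (R1)–(R3) below. Here $x$ is called *$h$-reachable* if the set of $x'$ for which $\Phi^h\le u$ along the whole path from $x'$ to $x$ has $U$-measure at least $e^{-u}$.

- **(R1)** $P^h_x\big(|\log r^h_x-\Phi^h(x)|>u\big)\le\gamma$ for all $h$ and $x$.
- **(R2)** $|\Phi^h(x)-\Phi^h(x')|\le u$ for all $h$ and all adjacent $x,x'$.
- **(R3)** If $x\sim U$ and $\tau$ is the resulting transcript, then with probability at least $0.9$, both $\varphi_x(\tau)\le e^{2u}$ and $x$ is $h_t$-reachable for every $t$.

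**Proposition 13.** *There are a set $W\subset\Omega$ of $B^b$ words and labels $s:W\to\{\pm1\}$ with two properties.*

1. *Distinct words of $W$ agree in fewer than $b/4$ coordinates.*
2. *If a regular protocol is run on a uniformly random $w\in W$, then every guess of $s(w)$ made from the transcript is wrong with probability at least $0.4$.*

The proof uses short descriptions of the normalizers $Z^h$. A *certificate* consists of product functions $\psi_1,\dots,\psi_J$ and a set of at most $J$ words, called *anchors*.

Given a certificate, define a trimmed mean $T_\alpha(x)$: delete the $\lceil\alpha J\rceil$ largest of the values $\psi_j(x)$, add the rest, and divide by $J$. Put $\widehat Z=T_{e^{-9u}}$. A word $x$ *passes* if $T_{e^{-3u}}(x)\ge\widehat Z(x)/2$. It is *certified* if every word on the path from some anchor to $x$ passes.

**Lemma 14.** *For each history $h$ of a regular protocol, there is a certificate such that every $h$-reachable word is certified, and every certified word satisfies*

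$$(1-2\gamma)Z^h(x)\le\widehat Z(x)\le Z^h(x).\tag{2}$$

*Proof.* We drop $h$ from the notation and set $\xi=e^{-9u}$. Draw $\theta_1,\dots,\theta_J$ independently from $Q$. Since $2M^be^{-2J\xi^2}<1$, the DKW inequality lets us fix a draw such that, for every $x$, the empirical distribution function of $r_x(\theta_j)$ is within $\xi$ of the distribution function of $r_x$ under $Q$. Take $\psi_j=\psi_{\theta_j}$.

Fix $x$, and for $t\ge0$ put

$$N(t)=\mathbb E_Q\min\{r_x,t\}=\mathbb E_{P_x}\min\{1,t/r_x\}.$$

The empirical version of $N(t)$ differs from it by at most $\xi t$. For positive numbers $v_j$, the sum that remains after deleting the $k$ largest equals $\max_{t\ge0}\big(\sum_j\min\{v_j,t\}-kt\big)$. For $\alpha\in\{e^{-9u},e^{-3u}\}$ we have $\xi\le\alpha\le\lceil\alpha J\rceil/J\le2\alpha$. Hence, by (1),

$$\sup_t\big(N(t)-3\alpha t\big)\le\frac{T_\alpha(x)}{Z(x)}\le\sup_t\big(N(t)-(\alpha-\xi)t\big).\tag{3}$$

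Always $N\le1$, so $\widehat Z\le Z$. By (R1), $N(t)\ge1-\gamma$ when $t\ge e^{\Phi(x)+u}$, and $N(t)\le\gamma+te^{u-\Phi(x)}$ for all $t$. We obtain three facts from (3).

- If $\Phi(x)\le6u$, taking $t=e^{7u}$ gives $\widehat Z/Z\ge1-\gamma-3e^{-2u}\ge1-2\gamma$. So (2) holds.
- If $\Phi(x)\le u$, taking $t=e^{2u}$ gives $T_{e^{-3u}}/Z\ge1-\gamma-3e^{-u}\ge1/2$. So $x$ passes.
- If $5u<\Phi(x)\le6u$, then $N(t)\le\gamma+te^{-4u}$. This gives $T_{e^{-3u}}\le\gamma Z<\widehat Z/2$, so $x$ does not pass.

Each reachable word has a set of admissible starting words of measure at least $e^{-u}$. Since $M^b(1-e^{-u})^J<1$, some list of $J$ words meets all these sets. Take as anchors the words of this list with $\Phi\le u$. By the second fact, every reachable word is certified.

Now follow a path of passing words that starts at an anchor. If one word has $\Phi\le5u$, then the next has $\Phi\le6u$ by (R2), and so $\Phi\le5u$ by the third fact. By induction, every certified word has $\Phi\le5u$. The first fact then gives (2). ∎

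Let $\mathcal F$ be the family of all sets of the form

$$\Big\{x:\ x\text{ is certified by each of }R\text{ certificates, and }\psi(x)>\prod_{t=1}^R\widehat Z_t(x)\Big\}.$$

Here $R\le e^b$, the certificates and the product function $\psi$ are arbitrary. In particular, $\mathcal F$ does not depend on any protocol.

**Lemma 15.** $\log|\mathcal F|\le e^{41u}M^2$.

*Proof.* Fix $R$ and the anchors. Treat the factors $a_i(\cdot)$ of the product functions as $v=(RJ+1)Mb$ real variables. The set is determined by the signs of the polynomials

$$\psi_{t,j}(x)-\psi_{t,j'}(x),\qquad 2\sum_{j\in S}\psi_{t,j}(x)-\sum_{j\in S'}\psi_{t,j}(x),\qquad J^R\psi(x)-\prod_t\sum_{j\in S_t}\psi_{t,j}(x),$$

taken over all words, all indices and all subsets of $[J]$. There are at most $3M^b4^{RJ}$ of them, and their degrees are at most $Rb$. Since $b\log M\le J$, Warren's bound gives at most $\exp(20R^2J^2Mb)$ sign patterns.

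There are at most $(M^b+1)^{RJ}$ choices of anchors and at most $e^b$ choices of $R$. Using $J^2\le4e^{40u}M$, we get $\log|\mathcal F|\le30be^{2b}J^2M\le e^{41u}M^2$. ∎

*Proof of Proposition 13.* Draw $B^b$ independent uniform words with independent uniform labels. A uniform word agrees with a given word in at least $b/4$ coordinates with probability at most

$$2^bM^{-b/4}=2^bB^{-4b}.\tag{4}$$

So property 1 fails with probability less than $1/4$.

Our constants give $B^b\ge e^{50u}M^2$. By Hoeffding's inequality and Lemma 15, with probability greater than $1/2$,

$$\frac{\#\{w\in W\cap F:s(w)=\varsigma\}}{|W|}\ge\frac{U(F)}2-e^{-3u}\qquad\text{for all }F\in\mathcal F,\ \varsigma=\pm1.\tag{5}$$

Fix a labeled code that satisfies property 1 and (5).

Consider a regular protocol and a transcript $\tau$. Take the certificates of Lemma 14 for its $R$ histories, and put $\psi_\tau=\prod_t\psi^{h_t}_{\theta_t}$, which is a product function. On words certified by all $R$ certificates, define

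$$f(x)=\min\Big\{e^{2u},\ \frac{0.98\,\psi_\tau(x)}{\prod_t\widehat Z_t(x)}\Big\},$$

and let $f(x)=0$ elsewhere.

Let $I(x,\tau)$ be the indicator of the event in (R3). Since $(1-2\gamma)^R\ge0.98$, Lemma 14 gives

$$0.98\,I(x,\tau)\varphi_x(\tau)\le f(x)\le\varphi_x(\tau)\qquad\text{for every }x\in\Omega.$$

For $0<v<e^{2u}$, the set $\{f>v\}$ belongs to $\mathcal F$. Integrating (5) over $v$ shows that, for both signs $\varsigma$,

$$\frac1{|W|}\sum_{w:\,s(w)=\varsigma}\varphi_w(\tau)\ge0.49\,\mathbb E_{x\sim U}\big[I(x,\tau)\varphi_x(\tau)\big]-e^{-u}.$$

This inequality no longer involves the certificates, so they need not be chosen measurably. Take $\varsigma$ opposite to the guess, and integrate over $\tau\sim\bar Q$ and the randomness of the guess. The left side becomes the probability of a wrong guess. By (R3), the right side becomes at least $0.49\cdot0.9-e^{-u}>0.4$. ∎

**The hard query.** Put $n_0=64M+1$ and $b=\lfloor\min\{n/2,(d-1)/M\}\rfloor$. For $n,d\ge n_0$ we have $b\ge64$ and $b\ge\min\{n,d\}/(4M)$. Identify part of $\mathcal X$ with $([b]\times[M])\cup\{\bot\}$. We define $q_{n,d}$ to be the max-count query for the sets $\{(i,w_i):i\in[b]\}$, where $w$ ranges over the codewords with $s(w)=+1$.

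### A.2 Proofs in Section 3

*Proof of Observation 5.* We first show that neighboring posteriors $P,P'$ satisfy

$$D_1(P\|P')\le\min\{1,8/\sigma^2\}.\tag{6}$$

We have $D_1\le\epsilon\le1$, which settles the case $\lambda\le2$.

For $\lambda>2$, put $t=\lambda-1$ and $L=\log(p/p')$. Under $P$ we have $\mathbb Ee^{-L}=1$. Applying RDP in both directions gives $\mathbb Ee^{\pm tL}\le e^{t\epsilon}$. Comparing power series,

$$t^2(e^{-L}-1+L)\le e^{t|L|}-1-t|L|\le e^{tL}+e^{-tL}-2.$$

Since $t\epsilon\le1$, taking expectations gives $D_1\le2(e^{t\epsilon}-1)/t^2\le4\epsilon/t\le8/\sigma^2$. This proves (6).

Let $\Delta$ be the mixed difference in the statement. The likelihood terms cancel, so for every $\theta$,

$$\Delta=\log\frac{p_{10}}{p_{00}}+\log\frac{p_{10}}{p_{11}}-\log\frac{p_{10}}{p_{01}}.$$

Taking expectations under $P_{10}$ gives $\Delta\le D_1(P_{10}\|P_{00})+D_1(P_{10}\|P_{11})$. Both pairs are neighboring, so (6) applies. Reversing one of the two replacements gives the same bound for $-\Delta$. ∎

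*Proof of Theorem 6.* If $H$ is the histogram of the data, then $\sigma^2\theta\sim\mathcal N(H,\sigma^2I)$. Neighboring histograms are at Euclidean distance at most $\sqrt2$, so $D_\lambda\le\lambda/\sigma^2=\epsilon$.

The selected histogram is within $2\|\sigma^2\theta-H\|_1$ of $H$ in $\ell_1$. The two data sets therefore differ in at most $\|\sigma^2\theta-H\|_1$ records. This quantity has mean at most $d\sigma$, and Markov's inequality finishes the proof. ∎

To verify (R3) for an RDP sampler, we need a maximal inequality along paths.

**Lemma 16.** *Let $G:\Omega\to[0,\infty)$ have all mixed differences in two distinct coordinates at most $K$ in absolute value. For independent uniform $x,x'$,*

$$\mathbb E\max_kG(x^{(k)})\le9(\mathbb EG+Kb).$$

*Proof.* Let $G=\sum_{S\subset[b]}G_S$ be the orthogonal (Hoeffding) decomposition. Write $G=\mathbb EG+G_1+G_2$, where $G_1$ collects the terms with $|S|=1$ and $G_2$ those with $|S|\ge2$. Let $\nabla_i$ subtract from a function its average over coordinate $i$.

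For $i\ne j$, the function $\nabla_i\nabla_jG$ is an average of mixed differences. Hence

$$\|G_2\|_2^2\le\sum_i\|\nabla_iG_2\|_2^2=\sum_{|S|\ge2}|S|\,\|G_S\|_2^2\le\sum_{i\ne j}\|\nabla_i\nabla_jG\|_2^2\le K^2b^2.\tag{7}$$

Since $G\ge0$, it follows that $\mathbb E|G_1|\le2\mathbb EG+Kb$.

The differences $G_1(x^{(k)})-G_1(x')$ are partial sums of independent symmetric variables. By Lévy's inequality, their maximum absolute value has mean at most $2\mathbb E|G_1(x)-G_1(x')|\le8\mathbb EG+4Kb$.

For the remaining part, write

$$G_2(x^{(k)})-G_2(x')=\sum_{i\le k}\nabla_iG_2(x^{(i)})-\sum_{i\le k}\nabla_iG_2(x^{(i-1)}).$$

Given $x'$, the first sum is a martingale as $x_1,x_2,\dots$ are revealed. By Doob's $L^2$ inequality and (7), its maximum absolute value has mean at most $2Kb$. Given $x$, the terms of the second sum are martingale differences as $x'_b,x'_{b-1},\dots$ are revealed. Writing each partial sum as the total minus a tail sum gives the bound $3Kb$.

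Adding these three bounds to $\mathbb EG(x')$ proves the lemma. ∎

*Proof of Theorem 7.* Put $g=\lfloor\min\{\max\{1,\sigma/3\},\,n/(2b)\}\rfloor\ge1$. Call $g$ copies of one record a *block*. By Observation 5 and telescoping, the mixed difference of $C$ for replacing two disjoint blocks is at most

$$g^2\min\{2,16/\sigma^2\}\le2\tag{8}$$

in absolute value.

For words $x,y$, form the data set with one block of $(i,x_i)$ and one block of $(i,y_i)$ for each $i$, padded to size $n$ with $\bot$. Write $P_{x,y}$ and $C(x,y)$ for its posterior and log-partition function. As in the divergence formula of [8], direct integration gives

$$G(x,y):=D_2(P_{x,y}\|P_{y,y})=C(x,x)-2C(x,y)+C(y,y)\ge0.$$

**Choosing $y$.** For independent uniform $x,y$, we have $\mathbb EG=2\,\mathbb E[C(x,x)-C(x,y)]$. Pass from $(x,y)$ to $(x,x)$ one coordinate at a time. At step $i$, the other blocks are independent of $(x_i,y_i)$. Display only the two blocks at coordinate $i$. By symmetry, twice the expected increment is

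$$\mathbb E\big[C[x_i,x_i]-2C[x_i,y_i]+C[y_i,y_i]\big].$$

The expression in brackets is a mixed difference, so it is at most $2$ by (8). Thus $\mathbb EG\le2b$.

For fixed $y$, (8) bounds the mixed differences of $G(\cdot,y)$ by $4\cdot2+2\cdot2=12$. Lemma 16, averaged over $y$, gives $\mathbb E\max_kG(x^{(k)},y)\le126b$. By Markov's inequality and (4), we can fix a word $y$ that agrees with every codeword in fewer than $b/4$ coordinates and satisfies

$$\mathbb E_{x,x'}\max_kG(x^{(k)},y)\le252b.\tag{9}$$

**Regularity.** Encode $x$ by the data set of the pair $(x,y)$, and take $Q=P_{y,y}$ and $R=1$. Let $x^{[i]}$ be $x$ with $x_i$ replaced by $y_i$, and put $L_i=\log(p_{x,y}/p_{x^{[i]},y})$. Cancelling likelihood terms gives $\log r_x=\Phi(x)+\sum_iL_i$, where

$$\Phi(x)=C(y,y)-C(x,y)-\sum_i\big(C(x^{[i]},y)-C(x,y)\big).$$

Under $P_{x,y}$ we have $\mathbb Ee^{-L_i}=1$ and

$$\log\mathbb Ee^{L_i}=C[x_i,x_i]-2C[x_i,y_i]+C[y_i,y_i]\le2.$$

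So $\mathbb E|L_i|\le\log(1+e^2)<3$, and Markov's inequality gives (R1).

For any $j$, we can rewrite

$$\Phi(x)=C(y,y)-C(x^{[j]},y)-\sum_{i\ne j}\big(C(x^{[i]},y)-C(x,y)\big).$$

The first two terms do not depend on $x_j$. By (8), changing $x_j$ changes each summand by at most $2$. This gives (R2).

Each $\mathbb EL_i$ is a KL divergence, so $\Phi(x)\le D_1(P_{x,y}\|Q)\le G(x,y)$. If $x$ is not reachable, then more than half of the paths to $x$ contain a word with $G>u$. By (9), this happens with probability at most $504b/u<0.06$. A reachable $x$ has $\Phi(x)\le u$, so $r_x\le e^{2u}$ with probability at least $0.99$ by (R1). This gives (R3).

**The error bound.** On the encoding of $w\in W$, the query is at least $gb$ if $s(w)=+1$. If $s(w)=-1$, it is less than $g(b/4+b/4)=gb/2$. Error $gb/4$ would thus let us guess every label with probability at least $2/3$, which contradicts Proposition 13. Finally, since $\sigma\ge1$,

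$$gb\ge\tfrac12\min\{b\sigma/3,\,n/2\}\ge\frac{\min\{n,d\sigma\}}{24M}.$$

The theorem follows with $c=1/(96M)$. ∎

*Proof of Corollary 8.* Put $d=\lfloor\log_2m\rfloor$. The query $q_{n,d}$ involves at most $2^d\le m$ sets. Map each record to its vector of memberships in these sets, padded with zeros. Composing $\ell$ with this map turns a sampler for the largest column sum into an equally private sampler for $q_{n,d}$. Theorem 7 gives $\alpha n>c\min\{n,d\sigma\}$. Since $\alpha<c$, this forces $n>d\sigma$.

In Algorithm 2, replacing a record changes the log-likelihood by at most $2a$. So the sampler is $(4a,0)$-DP, and hence $(\lambda,8a^2\lambda)$-RDP. For $a=1/(3\sigma)$ we have $8a^2\lambda\le\epsilon$.

Let $\mu_j$ be the mean of column $j$, and let $\mu=\max_j\mu_j$. The log-likelihood of $(j,t)$ is

$$an\big(\mu_j+\mu_j^2/2-(t-\mu_j)^2/2\big).$$

Some pair comes within $an\alpha^2/128$ of $an(\mu+\mu^2/2)$. If $|t-\mu|>\alpha$, then $\mu_j<\mu-\alpha/2$ or $|t-\mu_j|>\alpha/2$, so the pair falls short by at least $an\alpha^2/8$. Such pairs have total probability at most $m(N+1)e^{-an\alpha^2/10}$. Hence $n=O_\alpha(a^{-1}\log m)$ records suffice. ∎

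### A.3 Proofs in Section 4

*Proof of Theorem 10.* Keep $c=1/(96M)$, so that $R\le e^b$. Put $g=\lfloor\min\{1/\epsilon,n/b\}\rfloor\ge1$. Encode $x$ by $g$ copies of each $(i,x_i)$, padded with $\bot$.

By group privacy, the transcript and each round are $(1,\delta_1)$-DP with respect to adjacent words, where $\delta_1=3g\delta$. Put $\beta=3Mb\delta_1$. Since $Mb\le d$ and $gb\le n$,

$$Rb\beta\le9Rdn\delta\le9c.\tag{10}$$

We use an elementary fact. If $P(E)\le eP'(E)+\delta_1$ for all $E$, then taking $E=\{p>e^2p'\}$ gives

$$P(p>e^2p')\le2\delta_1.\tag{11}$$

If the hypothesis holds in both directions, then $P(|\log(p/p')|>2)\le3\delta_1$.

Let $\mu^h$ be the conditional law of $x\sim U$ given the history $h$, and take $Q^h=\sum_x\mu^h(x)P^h_x$. Then $\bar Q$ is the marginal law of the transcript.

**Conditions (R1) and (R2).** Fix $h$ and drop it from the notation. Let $\Gamma_x$ be the set of $\theta$ such that $|\log(p_x(\theta)/p_{x'}(\theta))|\le2$ for all $x'$ adjacent to $x$. Then $P_x(\Gamma_x)\ge1-\beta$.

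For $\theta,\theta'\in\Gamma_x$ and any word $y$, consider the ratio

$$\frac{p_y(\theta)\,p_x(\theta')}{p_x(\theta)\,p_y(\theta')}.$$

The normalizers cancel. The ratio therefore factors into the $b$ analogous ratios in which only one coordinate of $x$ is changed to that of $y$. So it lies in $[e^{-4b},e^{4b}]$. Since $1/r_x=\sum_y\mu(y)p_y/p_x$, the function $\log r_x$ varies by at most $4b$ on $\Gamma_x$.

Let $\Phi(x)$ be the smallest median of $\log r_x$ under $P_x$. Then

$$|\log r_x-\Phi(x)|\le4b\quad\text{on }\Gamma_x.\tag{12}$$

By (10) we have $\beta\le\gamma$, so (R1) holds.

For adjacent $x,x'$, privacy gives $P_x(\Gamma_{x'}^c)\le e\beta+\delta_1<1/2$. So $\Gamma_x$ and $\Gamma_{x'}$ intersect. Evaluating (12) at a common point gives $|\Phi(x)-\Phi(x')|\le8b+2$, which proves (R2).

**Condition (R3).** Let $x\sim U$, and let $\varphi_t$ be the product of the first $t$ factors of $\varphi_x(\tau)$. Then

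$$\varphi_t=\frac{p(\theta_{\le t}\mid x)}{p(\theta_{\le t})}=\prod_{i=1}^b\frac{p(\theta_{\le t}\mid x_{\le i})}{p(\theta_{\le t}\mid x_{<i})}.$$

The two laws in each factor are mixtures over coupled adjacent words, so (11) applies to them. Hence $\Pr(\varphi_t>e^{2b})\le2b\delta_1\le\beta$. Since $\varphi_{t-1}$ is a density ratio, we also have $\Pr(\varphi_{t-1}<e^{-4b})\le e^{-4b}$. Now $r^{h_t}_x(\theta_t)=\varphi_t/\varphi_{t-1}$, so (12) gives

$$\Pr\big(\Phi^{h_t}(x)>10b\big)\le2\beta+e^{-4b}.\tag{13}$$

Fix $t$ and write $h=h_t$. By Bayes' rule, $M\mu^h(x_i\mid x_{-i})=p(h\mid x)/p(h\mid x_{-i})$. Applying (11) again,

$$\Pr\big(\mu^h(x_i\mid x_{-i})>e^2/M\big)\le2\delta_1.\tag{14}$$

Given $(h,x)$, generate $x'$ by resampling coordinates $b,b-1,\dots,1$ in turn from their conditional laws under $\mu^h$. The successive states are $x^{(b)},\dots,x^{(0)}$, which form the path from $x'$ to $x$ in reverse. Each update preserves $\mu^h$, so every pair $(h,x^{(k)})$ has the same law as $(h,x)$.

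The transition probability from $x$ to $x'$ is a product of $b$ factors. Its $i$th factor is the conditional probability in (14), evaluated at $x^{(i-1)}$. Put $\eta=(b+1)(3\beta+e^{-4b})$. By (13) and (14), except with probability $\eta$, both of the following hold:

- $\Phi^h\le u$ along the whole path.
- The transition from $x$ to $x'$ has probability at most $e^{2b}M^{-b}$.

By Markov's inequality, except with probability $2\eta$ over $(h,x)$, this event has conditional probability at least $1/2$. In that case the words $x'$ for which it holds have $U$-measure at least $e^{-2b}/2\ge e^{-u}$, so $x$ is $h$-reachable.

Now take a union bound over the rounds, and include the event $\varphi_R>e^{2b}$. By (10), the event in (R3) fails with probability at most

$$2R\eta+\beta\le117c+2(b+1)e^{-3b}<0.1.$$

So the protocol is regular.

**The error bound.** On the encoding of $w\in W$, the query equals $gb$ if $s(w)=+1$, and is less than $gb/4$ otherwise. Proposition 13 therefore rules out error $gb/4$. Since $gb\ge\min\{n,d/\epsilon\}/(8M)$, the theorem follows. ∎

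*Proof of Corollary 11.* The transcript and every round are $\rho$-zCDP. Put $\delta=c/(Rdn)$ and $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$. The protocol is then $(\epsilon,\delta)$-private. By the hypothesis on $\rho$, we have $\epsilon\le1$ and $\epsilon=O(\sqrt{\rho\log(Rdn)})$. Theorem 10 gives the claim. ∎
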